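\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\dist}{\mathcal{D}}

\title{A Counting Proof of the Memory-Regret Trade-Off for\\
Multi-Pass Streaming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the streaming bandit problem, an algorithm makes $B$ passes over $K$ arms and
can play only the arms it currently stores. Agarwal, Khanna and Patil
\cite{AKP22} proved that if it stores at most $K/(8B(B+1)\log e)$ arms, then its
expected regret over $T$ trials is $\Omega(4^{-B}T^{\alpha})$, where
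$\alpha=2^B/(2^{B+1}-1)$. Their proof combines round elimination with entropy
estimates for a layered distribution.

We give a short proof that uses one counting argument and the Cauchy--Schwarz
inequality. It needs no induction on the passes and no information theory, and
each hard instance has a single biased arm. The same proof replaces $4^{-B}$ by
$B^{-2}$ and allows memory of order $K/B$. We also show that when the order of
the stream is the same in every pass, the exponent $\alpha$ stops being optimal
at memory $K/B\pm O(1)$.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem, an algorithm plays one of $K$ arms
in each of $T$ trials, and tries to earn nearly as much as the best arm would.
With all arms available at all times, the optimal regret is of order
$\sqrt{KT}$. In the streaming version the arms arrive one at a time, only $M<K$
of them can be stored, and the stream can be scanned $B$ times. An arm that has
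been dropped cannot be played until it comes around again.

Agarwal, Khanna and Patil \cite{AKP22} determined how the regret grows with $T$
when the memory is small. Write
\[
\alpha=\alpha_B=\frac{2^B}{2^{B+1}-1}.
\]
Their main theorem is a lower bound of $\Omega(4^{-B}T^\alpha)$ for memory up to
$K/(8B(B+1)\log e)$, and they attain the exponent $\alpha$ with constant memory.
The lower bound divides the stream into $B+1$ layers with a hidden arm in each,
and removes one layer per pass. Most of the work goes into showing that the
posterior distribution of the remaining layers keeps enough entropy for the
induction to continue.

We prove this theorem without analyzing any individual pass. The proof rests on
the following observation.

\medskip
\emph{Cut the time horizon into $B+1$ windows, fixed in advance. Playing every
arm in every window would take at least $(B+1)K-BM$ reads, since only $M$ arms
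can be carried over each of the $B$ boundaries. The stream offers only $BK$
reads. So at least $K-BM$ of the pairs (window, arm) go unplayed.}
\medskip

We pick a window and an arm at random, and give that arm a bias too small to be
detected before the window opens. With noticeable probability the algorithm
misses the arm throughout the window and pays the bias in each of its trials.
Choosing the windows to make these $B+1$ losses equal gives the exponent
$\alpha$. Section~\ref{sec:lower} carries this out, with one extra line of
counting that also yields a dependence on $K$.

\medskip
\noindent\textbf{Related Work.}
Single-pass lower bounds were given by Maiti, Patil and Khan \cite{MPK21} and by
Wang \cite{Wang23}. For several passes, the closest work besides \cite{AKP22}
consists of two later papers. Li, Zhang, Wang and Li \cite{LZWL23} state a bound
of $\Omega((TB)^\alpha K^{1-\alpha})$ for memory $o(K/B)$. They use layered
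instances and a reduction to one approximate best-arm identification task per
pass. He, Ye and Zhang \cite{HYZ25} determine the regret up to logarithmic
factors for all $2\le M<K$, in a model where the order may change between
passes. Their lower bound assumes that $T\ge K^2$ is sufficiently large and that
$B$ is somewhat smaller than $\log\log T$. It goes through the passes in turn,
using a likelihood argument to show that each must be long enough to retain the
best arm. Both papers state a better dependence on $B$ than ours. Our
contribution is the proof, in which one deterministic count replaces all
reasoning about what happens in each pass.

The other ingredients are known. Instances with one biased coin among fair coins
are classical \cite{ACFS02}. The doubly exponential time grid, with one gap per
window, comes from batched bandits \cite{PRCS16,GHRZ19}. The nearest precedent
for the count is the work of Simchi-Levi and Xu \cite{SX23} on bandits with a
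budget of switches. They exploit the fact that such a budget limits how often an
algorithm can cycle through all the arms. Their model is essentially the case
$M=1$ of the relaxed model in Remark~\ref{rem:model}, and they obtain tight
bounds for it by a five-step method built on a reverse Fano inequality. Finally,
Lemma~\ref{lem:measure} changes measure only on those samples of an arm that an
under-sampling event can depend on. Huang, Lyu, Zhu and Huang \cite{HLZH26}
formulate this principle in general as a localized change of measure. We prove
the case that we need.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:lower} contains
the whole proof of the lower bound and relies on no cited result.
Section~\ref{sec:upper} shows that its memory range is essentially the largest
possible for a fixed order, and Section~\ref{sec:conc} concludes.

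\section{Problem Setting}
\label{sec:problem}

We use the model of \cite{AKP22}. Each arm $i\in[K]$ has an unknown reward
distribution on $[0,1]$ with mean $\mu_i$. In each trial $t\in[T]$ the algorithm
plays an arm $a_t$ and observes an independent sample from its distribution. The
regret is $R_T=\sum_{t=1}^T(\max_j\mu_j-\mu_{a_t})$.

The arms are presented in a stream, over which the algorithm makes at most $B$
passes. Its memory starts empty and holds at most $M\ge1$ arms, each of which
occupies a word. Only an arm in memory can be played. Before any trial, the
algorithm may discard arms and read further arms from the stream, at no cost in
trials. It knows $T,K,B,M$ and may be randomized. Our instances present the arms
in the order $1,\dots,K$ in every pass.

\begin{remark}
\label{rem:model}
The lower bound uses only one property of the stream: there are at most $BK$
reads in total. It therefore holds even if the algorithm remembers its entire
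history, deletes arms from the stream, or chooses which arm to read next.
\end{remark}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. The number of
plays of arm $i$ in the first $t$ trials is $N_i(t)$.

\section{A Regret Lower Bound by Counting Reads}
\label{sec:lower}

The following is the main theorem of \cite{AKP22} (Theorem~1 there), with an
explicit constant.

\begin{theorem}
\label{thm:akp}
For all $T$, $K$ and $1\le B<\log\log T$, there is a distribution over $K$-armed
instances on which every $B$-pass algorithm with memory
$M\le K/(8B(B+1)\log e)$ has
\[
\E[R_T]\ \ge\ \tfrac1{20}\,4^{-B}\,T^{2^B/(2^{B+1}-1)}.
\]
\end{theorem}

We obtain it as the case $k=2$ of a stronger statement.

\begin{theorem}
\label{thm:general}
Let $T,K,B,k$ be positive integers with $2\le k\le T$. There is a distribution
over $K$-armed instances on which every $B$-pass algorithm with memory
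$M\le K/B-k$ has
\[
\E[R_T]\ \ge\ \frac{3}{32(B+1)^2}
\left(1-\frac{B(M+k)}{K}\right)^{2}k^{1-\alpha}\,T^{\alpha}.
\]
\end{theorem}

Indeed, the hypotheses of Theorem~\ref{thm:akp} give $T>4$ and
$B(M+2)\le 3BM\le 3K/16$. So Theorem~\ref{thm:general} applies with $k=2$, and
Theorem~\ref{thm:akp} follows because $(B+1)^2\le4^B$ and
$\frac3{32}(\frac{13}{16})^2>\frac1{20}$.

A larger $k$ brings in the number of arms. If $8B\le K\le T$ and $M\le K/(4B)$,
then $k=\lfloor K/(4B)\rfloor$ gives regret
$\Omega\big(B^{-2}(K/B)^{1-\alpha}T^\alpha\big)$.

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\rho=(T/k)^\alpha\ge1$ and $n_b=\rho^{\,2-2^{1-b}}$ for $0\le b\le B+1$.
Since $1/\alpha=2-2^{-B}$, we have
\begin{equation}
\label{eq:grid}
1=n_0\le n_1\le\dots\le n_{B+1}=T/k
\qquad\text{and}\qquad
n_{b+1}=\rho\sqrt{n_b}.
\end{equation}
The window boundaries are $t_0=0$ and $t_b=\lceil kn_b\rceil$ for
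$1\le b\le B+1$. Note that $t_{B+1}=T$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Distribution $\dist$:}
\begin{itemize}
\item Draw $(b,i)$ uniformly from $\{0,\dots,B\}\times[K]$.
\item Arm $i$ has Bernoulli rewards with mean $\frac12+\Delta_b$, where
$\Delta_b=1/(4\sqrt{n_b})$. Every other arm has Bernoulli rewards with mean
$\frac12$.
\end{itemize}
\end{minipage}}
\end{center}

Fix an algorithm. Let $\PP_{b,i}$ denote probability when it runs on the
instance $(b,i)$, and let $\QQ$ denote probability when all $K$ arms are fair
coins. For each pair $(b,i)$, consider the event that arm $i$ has received few
plays by trial $t_{b+1}$:
\[
\ev_{b,i}=\{N_i(t_{b+1})\le n_b\}.
\]
If this event occurs on the instance $(b,i)$, then at least
$t_{b+1}-n_b\ge(k-1)n_{b+1}$ trials go to other arms. By \eqref{eq:grid}, the
regret is then at least
\begin{equation}
\label{eq:loss}
(k-1)\,n_{b+1}\,\Delta_b=\frac{(k-1)\rho}{4}\ \ge\ \frac{k\rho}{8}.
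\end{equation}
Our first lemma says that many of these events occur, whatever the rewards are.

\begin{lemma}
\label{lem:count}
In every execution, at least $K-B(M+k)$ of the $(B+1)K$ events $\ev_{b,i}$
occur.
\end{lemma}

The second says that biasing arm $i$ cannot make $\ev_{b,i}$ too unlikely.

\begin{lemma}
\label{lem:measure}
For every $(b,i)$, we have
$\PP_{b,i}(\ev_{b,i})\ge\frac34\,\QQ(\ev_{b,i})^2$.
\end{lemma}

Taking expectations under $\QQ$ in Lemma~\ref{lem:count} gives
$\sum_{b,i}\QQ(\ev_{b,i})\ge K-B(M+k)\ge0$. We now apply \eqref{eq:loss} and
Lemma~\ref{lem:measure}, and then the fact that a mean of squares is at least
the square of the mean. Under $\dist$,
\[
\E[R_T]
\ \ge\ \frac{k\rho}{8}\cdot\frac{1}{(B+1)K}\sum_{b,i}\frac34\,\QQ(\ev_{b,i})^2
\ \ge\ \frac{3k\rho}{32}\left(\frac{K-B(M+k)}{(B+1)K}\right)^2 .
\]
Since $k\rho=k^{1-\alpha}T^\alpha$, this is the claimed bound. \qed

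\subsection{Proof of Lemma~\ref{lem:count}}

Suppose that $\ev_{b,i}$ fails. Then arm $i$ either has more than $n_b$ plays by
trial $t_b$, or is played in one of the trials $t_b+1,\dots,t_{b+1}$. So at
least one of the following holds:
\begin{enumerate}
\item[(a)] $N_i(t_b)>n_b$;
\item[(b)] arm $i$ is in memory immediately after trial $t_b$;
\item[(c)] arm $i$ is read after trial $t_b$ and before trial $t_{b+1}$.
\end{enumerate}
Here trial $0$ stands for the start of the execution, so no arm satisfies (a) or
(b) when $b=0$. For each $b\in[B]$, at most $k$ arms satisfy (a), because
$(k+1)n_b\ge kn_b+1>t_b$, and at most $M$ arms satisfy (b). Each read accounts
for at most one pair $(b,i)$ in (c), and there are at most $BK$ reads. Hence at
most $Bk+BM+BK$ of the $(B+1)K$ events fail. \qed

\subsection{Proof of Lemma~\ref{lem:measure}}

Let $n=\lfloor n_b\rfloor$ and $\Delta=\Delta_b$, so that $4n\Delta^2\le1/4$.
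Draw $T$ rewards for each arm in advance, and let the $s$-th play of an arm
reveal its $s$-th reward. Let $X\in\{0,1\}^n$ be the first $n$ rewards of arm
$i$. Let $Z$ consist of the rewards of all other arms and the random bits of the
algorithm.

The pair $(X,Z)$ determines whether $\ev_{b,i}$ occurs. To see this, run the
algorithm until it either completes trial $t_{b+1}$ or selects arm $i$ for the
$(n+1)$-st time. This decides the event without revealing any further reward of
arm $i$.

Under both $\QQ$ and $\PP_{b,i}$, the variable $Z$ is independent of $X$, and
its law is the same under both. So $f(x)=\Pr(\ev_{b,i}\mid X=x)\in[0,1]$ is the
same function under both. Let $q$ and $p$ be the laws of $X$ under $\QQ$ and
$\PP_{b,i}$ respectively. By the Cauchy--Schwarz inequality and $f^2\le f$,
\[
\QQ(\ev_{b,i})^2=\Big(\sum_x q(x)f(x)\Big)^2
\le\Big(\sum_x p(x)f(x)\Big)\Big(\sum_x\frac{q(x)^2}{p(x)}\Big).
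\]
The first factor on the right is $\PP_{b,i}(\ev_{b,i})$. Since $p$ and $q$ are
product distributions, the second is
\[
\left(\frac{1/4}{1/2+\Delta}+\frac{1/4}{1/2-\Delta}\right)^{n}
=\frac1{(1-4\Delta^2)^{n}}
\le\frac1{1-4n\Delta^2}\le\frac43 .
\]
This proves the lemma, and with it Theorems~\ref{thm:akp}
and~\ref{thm:general}. \qed

\section{A Multi-Pass Algorithm with Memory $K/B+O(1)$}
\label{sec:upper}

The count in Lemma~\ref{lem:count} gives nothing once $M$ reaches $K/B$. For a
fixed order this is unavoidable, because that much memory can stand in for an
extra pass.

\begin{proposition}
\label{prop:extra}
Suppose that the order of the stream is the same in every pass, and let
$d=\lceil K/B\rceil$. Any $(B+1)$-pass algorithm with memory $m$ can be
simulated with $B$ passes and memory $m+d$. Each simulated pass presents a
cyclic shift of the original order.
\end{proposition}

\begin{proof}
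Concatenate the $B$ passes and number the positions $1,\dots,BK$. For
$0\le j\le B$, let $S_j$ be the $K$ consecutive positions starting at
$j(K-d)+1$. These positions exist because $B(K-d)+K\le BK$. Each $S_j$ is a
cyclic shift of the stream, and the last $d$ positions of $S_j$ are the first
$d$ positions of $S_{j+1}$. In addition to the memory of the simulated
algorithm, keep the $d$ most recently read arms in a buffer. Present
$S_0,\dots,S_B$ as the $B+1$ passes, starting each pass after the first by
replaying the buffer and then continuing along the stream.
\end{proof}

For $1\le B'<\log\log T$, the algorithm of \cite[Theorem~2]{AKP22} uses $B'$
passes and $O(1)$ memory, and has expected regret
$O(T^{\alpha_{B'}}\sqrt{KB'\log T})$ even if the order changes between passes.
Fix $K$ and $B$, let $T$ grow, and apply Proposition~\ref{prop:extra} to this
algorithm with $B'=B+1$. On a stream of fixed order, $B$ passes and memory
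$K/B+O(1)$ then give regret $O(T^{\alpha_{B+1}}\sqrt{\log T})=o(T^{\alpha_B})$.
In contrast, Theorem~\ref{thm:general} with $k=2$ gives regret
$\Omega(T^{\alpha_B})$ for every $M<K/B-2$. The constants in these last two
bounds depend on $K$ and $B$. There is no conflict with the lower bound of
\cite{HYZ25} for larger memory, since their model lets the order change.

\section{Discussion and Conclusion}
\label{sec:conc}

The lower bound of \cite{AKP22} follows from a shortage of reads. With memory
below $K/B$, an algorithm cannot use $BK$ reads to visit every arm in each of
$B+1$ windows. A single biased arm and one change of measure turn this shortage
into regret of order $T^\alpha$. For a fixed order, the argument reaches the
true memory threshold for this exponent up to an additive constant.

The argument leaves two questions unanswered. It loses a factor polynomial in
$B$, mainly because the window is chosen at random and
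Lemma~\ref{lem:measure} squares a probability. Can an equally short proof avoid
this loss? Also, for a fixed order and memory between $K/B$ and $K$, what is the
optimal regret as a function of all four parameters?

\end{document}
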